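# Entropy gaps and a convolution theorem for sampling designs

Claude

*Autonomous unpublished manuscript*

*Deficit di entropia e un teorema di convoluzione per i disegni campionari*

**Abstract** Limit theorems for "high entropy" sampling require a design almost indistinguishable from rejective sampling. Here its entropy may fall short of the maximum by any amount $\Delta$. For each fixed size design with inclusion probabilities bounded away from 0 and 1, and each small $\varepsilon>0$, we construct a space of study variables of dimension $O((\Delta+\log(2/\varepsilon))/\varepsilon^2)$, whatever the population size $N$. For variables orthogonal to it, Hájek's variance formula has relative error $O(\varepsilon)$. For an arbitrary variable, the Horvitz-Thompson error is distributed as the error of its projection on that space plus an independent normal variable, up to a remainder controlled by $\varepsilon$ and a Lindeberg term. The order $\Delta/\varepsilon^2$ cannot be improved. With logarithmic factors in the dimension, the decomposition extends to the empirical process of every population. Finally, for sample size $n\to\infty$ and inclusion probabilities of order $n/N$, bounded away from 1, a gap $o(\sqrt n)$ allows a reweighting that restores the Gaussian process limit of rejective sampling for every population. A gap $\kappa\sqrt n$ may make this impossible, however small $\kappa>0$ is.

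**Abstract** *Per disegni con probabilità di inclusione lontane da 0 e da 1, si mostra che la formula di Hájek e, sotto una condizione di Lindeberg, l'approssimazione normale valgono per le variabili ortogonali a un sottospazio la cui dimensione è controllata dal deficit di entropia.*

**Key words:** Sampling design, entropy, convolution, empirical processes, Hájek's variance formula

## 1 Introductory aspects

Hájek [15] proved that under rejective sampling the Horvitz-Thompson estimator is asymptotically normal, with a variance that depends only on first order inclusion probabilities. Rejective sampling has maximal entropy, and practitioners use these conclusions for many designs thought to be "random enough". The justification is due to Berger [2], and requires the divergence from rejective sampling to tend to zero. Conti [8] obtained a Donsker theorem for i.i.d. populations when the Hellinger distance tends to zero. The high entropy results in [3], [4], [6] are of the same kind.

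This requirement is severe. With a non-negligible sampling fraction the entropy is of order $N$, yet only $o(1)$ of it may be lost. Stratifying the population, or discarding badly balanced samples, generally loses more. Other approaches take a central limit theorem as a hypothesis [4], [17], or assume strong negative dependence [24]. Low order inclusion probabilities alone do not decide normality [7].

We ask what entropy implies when the gap is *not* small. The answer is that *the gap bounds the number of directions in which the classical theory can fail*. On a subspace of study variables the design may behave arbitrarily. The rest of any variable contributes an approximately normal and independent error, with the variance of a regression residual (Propositions 1 and 2). No model for the population and no structure of the design are needed. We then find how much entropy can be lost before inference valid for all populations is affected: the threshold is $\sqrt n$ (Proposition 3 and Example 3).

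Proposition 1 resembles Chang's lemma [5], which confines the large Fourier coefficients of a dense set to a small subspace. For a Gaussian reference measure, informative subspaces are extracted from an information matrix in [23]. Related results describe mixture decompositions [13] or typical projections [11], whereas we control every projection orthogonal to one fixed subspace. The proofs borrow the area identity for erasures [1], unbiased recovery from erased data [12], Tikhomirov's differential equation [20], and Marton's sequential use of entropy [18]. The weights in Section 5 are relatives of Raj's ordered estimator [19].

## 2 Basic concepts and symbols

A design $P$ on $\mathcal U_N=\{1,\dots,N\}$ is the law of the inclusion indicators $D=(D_1,\dots,D_N)$. Put $\pi_j=E D_j\in(0,1)$, $n=\sum_j\pi_j$, and

$$\sigma_j=\sqrt{\pi_j(1-\pi_j)},\qquad d=\sum_j\sigma_j^2,\qquad X_j=(D_j-\pi_j)/\sigma_j .$$

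The error of the Horvitz-Thompson estimator of $\sum_j y_j$ is $\langle c,X\rangle$, where $c_j=\sigma_jy_j/\pi_j$. We identify a study variable with the vector $c$, and write $|c|$ for its Euclidean norm and $v(c)$ for the variance of $\langle c,X\rangle$. Under Poisson sampling $v(c)=|c|^2$. Hájek's formula for rejective sampling is

$$v_H(c)=|c|^2-\langle c,\sigma\rangle^2/d. \tag{1}$$

Let $H$ denote entropy, $KL$ the Kullback-Leibler divergence, and $kl(q,p)$ the divergence between Bernoulli laws. For any design let

$$\Lambda=\sum_jH(D_j)-H(P).$$

This is the smallest divergence of $P$ from a Poisson design.

If $P$ has fixed size $n$, let $P_R$ be the rejective design with the same inclusion probabilities. It is a Poisson design $Q$, with parameters $p_j$ summing to $n$, conditioned on the sample size being $n$ (see [21]). The *entropy gap* is

$$\Delta=H(P_R)-H(P).$$

The log-probabilities of a rejective design are affine in $D$. Hence $\Delta=KL(P\|P_R)$, and this is the smallest divergence of $P$ from a rejective design of size $n$.

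We use one of the following assumptions, with $0<\delta\le1/2$ fixed.

- **B1.** $\delta\le\pi_j\le1-\delta$ for all $j$.
- **B2.** $\delta n/N\le\pi_j\le\min\{1-\delta,\ n/(\delta N)\}$ for all $j$, and $n\to\infty$.

B1 entails a non-negligible sampling fraction, as in [8], while B2 allows $n/N\to0$. Constants denoted by $C$ depend only on $\delta$.

Entropy enters through conditional inclusion probabilities. With $q_j=P(D_j=1\mid D_1,\dots,D_{j-1})$, the chain rule gives

$$\sum_jE\,kl(q_j,\pi_j)=\Lambda. \tag{2}$$

We also need a symmetric version. Let $\tau_1,\dots,\tau_N$ be i.i.d. uniform on $(0,1)$ and independent of $D$, and let $S_t=\{j:\tau_j>t\}$. Thus each unit is erased with probability $t$. Let $\mathcal G_j^t$ be generated by $S_t\setminus\{j\}$ and the indicators of the units in this set. Define

$$q_j^t=P(D_j=1\mid\mathcal G_j^t),\qquad \Lambda(t)=\sum_j\int_t^1E\,kl(q_j^r,\pi_j)\,dr .$$

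**Lemma 1.** *For every design, $\Lambda(t)\le\Lambda$. For fixed size designs there is an absolute constant $C_0$ such that*

$$\Delta\le\Lambda\le\Delta+\tfrac12\log(C_0n),\qquad \Lambda(t)\le\Delta+\tfrac12\log(C_0/t).$$

*Proof.* For $S\subset\mathcal U_N$ let $\Lambda_S=\sum_{j\in S}H(D_j)-H(D_j;\,j\in S)$. Apply the chain rule in order of decreasing $\tau_j$ and average over the $\tau_j$. This gives $\Lambda(t)=E\Lambda_{S_t}$, so $\Lambda(t)\le\Lambda(0)=\Lambda$.

Let $P$ have fixed size. Then $\Lambda-\Delta=\sum_jH(D_j)-H(P_R)\ge0$. Denoting marginal laws by a subscript $S$,

$$\Lambda_S\le KL(P_S\|Q_S)\le\Delta+\log\max\frac{P_{R,S}}{Q_S}\le\Delta+\log\frac{\max_mQ(\sum_{j\notin S}D_j=m)}{Q(\sum_jD_j=n)}.$$

The largest atom of a sum of independent Bernoulli variables with variance $w$ has exact order $(1+w)^{-1/2}$, by Chebyshev's inequality and Fourier inversion. It lies at the mean when the mean is an integer [9]. Put $d'=\sum_jp_j(1-p_j)\le n$, and let $d'_S$ be the same sum over $j\notin S$. Then

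$$\Lambda_S\le\Delta+\tfrac12\log\{C'(1+d')/(1+d'_S)\},$$

with $C'$ absolute. Taking $S=\mathcal U_N$ bounds $\Lambda$. Since $1-x^b\ge b(1-x)$ for $x,b\in[0,1]$,

$$E\frac1{1+d'_{S_t}}=\int_0^1E\,x^{d'_{S_t}}\,dx\le\int_0^1e^{-td'(1-x)}\,dx\le\frac2{t(1+d')}.$$

Jensen's inequality now bounds $\Lambda(t)$. ∎

## 3 Main basic results

**Proposition 1.** *Assume B1, and let $0<\varepsilon\le1$ and $0<\eta\le1/2$. There is a subspace $V\subset\mathbb R^N$, depending only on the design, $\varepsilon$ and $\eta$, such that*

$$\dim V\le\frac{C\Lambda}{\eta\varepsilon^2},\qquad\text{and, for fixed size designs,}\qquad\dim V\le\frac{C\{\Delta+\log(2/\varepsilon)\}}{\eta\varepsilon^2},$$

*and the following statements hold for every $a\perp V$.*

*(i) We have $|v(a)-|a|^2|\le C\varepsilon|a|^2$, and for every $u\in\mathbb R^N$*

$$\bigl|E[\langle a,X\rangle\langle u,X\rangle]-\langle a,u\rangle\bigr|\le C\varepsilon|a|\{|u|+v(u)^{1/2}\}.$$

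*(ii) For every $u\perp a$,*

$$\Bigl|Ee^{\mathrm i\langle a+u,X\rangle}-e^{-|a|^2/2}\,Ee^{\mathrm i\langle u,X\rangle}\Bigr|\le C\Bigl(1+\frac{|u|^2}{1+|a|^2}\Bigr)(\varepsilon|a|+\|a\|_\infty).$$

*(iii) If $c=u+a$ with $u\in V$, then $\|a\|_\infty\le\|c\|_\infty+\sqrt{2\eta}\,|c|$.*

*(iv) If moreover $a\ne0$, and $\zeta_0$ is standard normal and independent of $X$, then*

$$\sup_z\bigl|P(\langle c,X\rangle\le z)-P(\langle u,X\rangle+|a|\zeta_0\le z)\bigr|\le C\frac{|c|}{|a|}\Bigl(\varepsilon+\frac{\|a\|_\infty}{|a|}\Bigr)^{1/2}.$$

The parameter $\eta$ serves only to control the Lindeberg term $\|a\|_\infty$ through (iii). Otherwise one may take $\eta=1/2$.

For a fixed size design $\langle\sigma,X\rangle=0$, so (i) with $u=\sigma$ gives $\langle a,\sigma\rangle^2/d\le C\varepsilon^2|a|^2$. Therefore, for small $\varepsilon$,

$$v(a)/v_H(a)=1+O(\varepsilon)\qquad\text{for all nonzero }a\perp V.$$

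For a general variable, $|a|^2$ is the residual variance from a regression on $V$. It has the form proposed by Deville and Tillé [10] for a design balanced on $V$. By (iv), the actual design behaves like such a balanced design plus independent noise.

For an asymptotic reading, take fixed size designs and any $k_N$ with $k_N/(1+\Delta)\to\infty$, and let $\varepsilon,\eta\to0$ slowly. Then $\dim V\le k_N$ eventually. By (ii) and (iii), the convolution formula holds in the limit for all uniformly bounded variables, scaled by $N^{-1/2}$. In particular, the estimator is asymptotically normal for such a variable if and only if it is so for its projection on $V$, degenerate limits being allowed.

We now construct $V$. Put $t_1=\delta\varepsilon^2/4$ and

$$s_j^t=E[X_j\mid\mathcal G_j^t],\qquad\Gamma=\int_{t_1}^1E[s^t(s^t)^{\mathsf T}]\,dt,\qquad\Omega=\Gamma+\operatorname{diag}\Gamma .$$

Pinsker's inequality gives $kl(q_j^t,\pi_j)\ge2\sigma_j^2(s_j^t)^2\ge\delta(s_j^t)^2$. Hence

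$$\operatorname{tr}\Omega\le2\Lambda(t_1)/\delta. \tag{3}$$

**Lemma 2.** *For every positive semidefinite matrix $\Omega$ there is a subspace $V$, of dimension at most $\operatorname{tr}\Omega/(\eta\varepsilon^2)$, such that (iii) holds and $a^{\mathsf T}\Omega a\le\varepsilon^2|a|^2$ for all $a\perp V$.*

*Proof.* For $J\subset\mathcal U_N$, let $B_J$ be $I+\varepsilon^{-2}\Omega$ with the rows and columns in $J$ deleted. Put $\ell(J)=\log\det B_J$, with $\ell(\mathcal U_N)=0$. Choose $J$ minimizing $\eta|J|+\ell(J)$. Then

$$\eta|J|+\ell(J)\le\ell(\emptyset)\le\varepsilon^{-2}\operatorname{tr}\Omega,$$

and for $j\notin J$ minimality gives

$$(B_J^{-1})_{jj}=e^{\ell(J\cup\{j\})-\ell(J)}\ge1-\eta.$$

Let $V_0$ be spanned by the eigenvectors of $B_J$ with eigenvalue larger than 2, and let $\Pi_0$ project on it. Let $V$ be spanned by $V_0$ and the coordinate vectors $e_j$, $j\in J$.

The dimension bound follows from $\eta\dim V_0\le(\log2)\dim V_0\le\ell(J)$. A vector $a\perp V$ vanishes on $J$ and is orthogonal to $V_0$, so $a^{\mathsf T}\Omega a\le\varepsilon^2|a|^2$. Finally $\Pi_0\le2(I-B_J^{-1})$ as quadratic forms, so $(\Pi_0)_{jj}\le2\eta$. Thus $|u_j|\le\sqrt{2\eta}\,|c|$ for $j\notin J$, which gives (iii). ∎

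The main step is an approximate Gaussian integration by parts. Conditioning a unit on *all* the others is useless, since under a fixed size design they determine it. We therefore erase a few units, and replace the statistic by an unbiased surrogate computed from those that remain. Unbiasedness ensures that erasing introduces no error.

**Lemma 3.** *Assume B1, and let $a^{\mathsf T}\Omega a\le\varepsilon^2|a|^2$ for the matrix in (3). Then (i) holds, and for every $u\in\mathbb R^N$*

$$\Bigl|E\bigl[(\langle a,X\rangle-\mathrm i\langle a,u\rangle)e^{\mathrm i\langle u,X\rangle}\bigr]\Bigr|\le C(1+|u|^2)(\varepsilon|a|+\|a\|_\infty). \tag{4}$$

*Proof.* Write $\|\cdot\|_2$ for the $L^2$ norm of a random variable, and put

$$\alpha(t)=\|\langle a,s^t\rangle\|_2,\qquad\alpha'(t)=\Bigl(\sum_ja_j^2\|s_j^t\|_2^2\Bigr)^{1/2}.$$

By the Cauchy-Schwarz inequality, on any interval $I\subset[t_1,1]$,

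$$\text{the averages of }\alpha\text{ and of }\alpha'\text{ are at most }\varepsilon|a|\,|I|^{-1/2}. \tag{5}$$

*Covariances.* For $t\in[1/4,1/2]$ let $\xi_j=1_{\{j\in S_t\}}u_jX_j/(1-t)$ and $\Xi=\sum_j\xi_j$. Then $E[\xi_j\mid D]=u_jX_j$, and

$$\|\xi_j\|_2\le\sqrt2\,|u_j|,\qquad\|\Xi\|_2^2=v(u)+\frac t{1-t}|u|^2 .$$

Since $\Xi-\xi_j$ is $\mathcal G_j^t$-measurable,

$$E[X_j\langle u,X\rangle]-u_j=E[X_j(\Xi-\xi_j)]=E[s_j^t(\Xi-\xi_j)].$$

Multiply by $a_j$ and sum. The modulus of the result is at most $\alpha(t)\{|u|+v(u)^{1/2}\}+\sqrt2\,|u|\alpha'(t)$. Averaging by (5) proves the covariance bound, with constant 5. The choice $u=a$ gives first $v(a)^{1/2}\le6|a|$, and then the variance bound.

*Characteristic functions.* If $|u|>1/\varepsilon$, the left side of (4) is at most $6|a|+|a||u|\le7\varepsilon|a||u|^2$. Suppose then that $|u|\le1/\varepsilon$. Put $t_0=\delta/(1+|u|^2)$, so that $2t_1\le t_0\le1/2$. For $t\in[t_0/2,t_0]$ define

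$$g_j=1+1_{\{j\in S_t\}}\frac{e^{\mathrm iu_jX_j}-1}{1-t},\qquad G=\prod_lg_l,\qquad G_j=\prod_{l\ne j}g_l .$$

Given $D$, the $g_j$ are independent with means $e^{\mathrm iu_jX_j}$. Also $X_j^2\le1/\delta$, $|g_j-1|\le C|u_j|$, and

$$|g_j|^2\le1+\frac{2t(1-\cos u_jX_j)}{(1-t)^2}\le1+4tu_j^2/\delta .$$

Consequently $|G|$ and all the $|G_j|$ are at most $e^2$.

As $X_j$ takes two values, $X_j^2-1=\kappa_jX_j$, where $\kappa_j=(1-2\pi_j)/\sigma_j$ is bounded by $C$. Taylor's formula gives

$$(X_j-\mathrm iu_j)e^{\mathrm iu_jX_j}=(1+\mathrm i\kappa_ju_j)X_j+r_j,\qquad|r_j|\le Cu_j^2 .$$

Since $G_j$ is $\mathcal G_j^t$-measurable,

$$\begin{aligned}E[(X_j-\mathrm iu_j)e^{\mathrm i\langle u,X\rangle}]&=E[(X_j-\mathrm iu_j)e^{\mathrm iu_jX_j}G_j]\\&=E[s_j^t(1+\mathrm i\kappa_ju_j)G_j]+E[r_jG_j].\end{aligned}$$

Moreover $|(1+\mathrm i\kappa_ju_j)G_j-G|\le C|u_j|$. Multiplying by $a_j$ and summing, we bound the left side of (4) by

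$$C\{\alpha(t)+|u|\alpha'(t)+\|a\|_\infty|u|^2\}.$$

Averaging over $[t_0/2,t_0]$ and using (5) proves (4). ∎

*Proof of Proposition 1.* Take $V$ from Lemma 2. The dimension bounds follow from (3) and Lemma 1. Statements (i) and (iii) follow from Lemmas 3 and 2.

For (ii), let $\phi(x)=Ee^{\mathrm i\langle u+xa,X\rangle}$. Since $u\perp a$, inequality (4) at $u+xa$ gives, for $0\le x\le1$,

$$|\phi'(x)+x|a|^2\phi(x)|\le C(1+|u|^2+|a|^2)(\varepsilon|a|+\|a\|_\infty).$$

Now integrate, using

$$\phi(1)-e^{-|a|^2/2}\phi(0)=\int_0^1e^{-(1-x^2)|a|^2/2}\{\phi'(x)+x|a|^2\phi(x)\}\,dx$$

and $\int_0^1e^{-(1-x^2)|a|^2/2}\,dx\le3/(1+|a|^2)$.

For (iv), rescale so that $|a|=1$. By (ii), the two characteristic functions differ at $x$ by at most $C|x||c|^2(\varepsilon+\|a\|_\infty)$. The second law has density bounded by 1. Esseen's smoothing inequality therefore bounds the distance by $C\{T|c|^2(\varepsilon+\|a\|_\infty)+1/T\}$ for every $T>0$. Optimizing over $T$ ends the proof. ∎

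## 4 Asymptotics for the empirical process

Let $y_1,\dots,y_N$ be arbitrary real numbers with distribution function $F_N$. Put $\hat N=\sum_jD_j/\pi_j$, and consider the process studied in [8]:

$$W_N^H(y)=\sqrt n\{\hat F_H(y)-F_N(y)\},\qquad\hat F_H(y)=\hat N^{-1}\sum_jD_j1_{\{y_j\le y\}}/\pi_j .$$

When $\hat N>0$ we have $W_N^H(y)=(N/\hat N)\langle c(y),X\rangle$, where

$$c_j(y)=\frac{\sqrt n\,\sigma_j}{N\pi_j}\{1_{\{y_j\le y\}}-F_N(y)\}.$$

Under B1, write $X=M+\beta$, with $M_j=(D_j-q_j)/\sigma_j$ and $\beta_j=(q_j-\pi_j)/\sigma_j$. The $M_j$ are martingale differences bounded by $C$, with $EM_j^2\le1$. By (2) and Pinsker's inequality,

$$E|\beta|^2\le\Lambda/\delta. \tag{6}$$

Hence $\hat N/N\to1$ in probability whenever $\Lambda=o(N)$.

Below, $BL_1$ is the set of functionals bounded by 1 and 1-Lipschitz for the sup-norm, and $\zeta$ is a standard normal vector in $\mathbb R^N$.

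**Proposition 2.** *Assume B1, and let $k_N/\{(1+\Lambda)\log^2N\}\to\infty$. There are subspaces $V_N$ of dimension at most $k_N$, not depending on the population values, with the following property. Let $\Pi$ project on $V_N$, and write*

$$\langle c(y),X\rangle=\langle c(y),\Pi X\rangle+R_N(y),\qquad G_N(y)=\langle c(y),(I-\Pi)\zeta\rangle .$$

*For every sequence of populations, and all $u_N\in V_N$ with $\sup_N|u_N|<\infty$,*

$$\sup_{h\in BL_1}\Bigl|E\bigl[h(R_N)e^{\mathrm i\langle u_N,X\rangle}\bigr]-Eh(G_N)\,Ee^{\mathrm i\langle u_N,X\rangle}\Bigr|\to0 .$$

Thus the empirical process is the sum of a process of rank at most $k_N$ and an asymptotically Gaussian one. The latter is asymptotically independent of each component of $\Pi X$. We do not claim that the factor $\log^2N$ is necessary.

*Proof.* Choose $\eta\to0$ and $\varepsilon=o(1/\log N)$ with $\Lambda/(\eta\varepsilon^2)=o(k_N)$. Apply Lemma 2 to $\Omega+E[\beta\beta^{\mathsf T}]$, whose trace is at most $3\Lambda/\delta$. Then (i)-(iv) remain valid, and $E\langle a,\beta\rangle^2\le\varepsilon^2|a|^2$ for $a\perp V_N$.

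Rank the units by their values, breaking ties arbitrarily. For $m=0,\dots,N$ put

$$c_j^m=\frac{\sqrt n\,\sigma_j}{N\pi_j}\{1_{\{\mathrm{rank}(j)\le m\}}-m/N\},\qquad a^m=(I-\Pi)c^m .$$

Since $c(y)=c^{NF_N(y)}$, it suffices to treat processes indexed by $m/N\in[0,1]$. We have $a^0=0$ and

$$|a^m-a^l|^2\le|c^m-c^l|^2\le C|m-l|/N. \tag{7}$$

By Azuma's inequality, $\langle a^m,M\rangle$ has sub-Gaussian increments for the distance $(|m-l|/N)^{1/2}$. So does $\langle a^m,\zeta\rangle$. Both are asymptotically equicontinuous, by the entropy bound [22, Corollary 2.2.8].

Next, each interval $(0,m]$ is a union of dyadic blocks, at most one of each length. By (7), for each length the second moments of the block increments of $\langle a^m,\beta\rangle$ sum to at most $C\varepsilon^2$. Hence

$$E\max_m|\langle a^m,\beta\rangle|\le C\varepsilon\log N\to0,$$

and $R_N$ is asymptotically equicontinuous too.

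We may therefore assume that $h$ depends only on the values at a fixed finite grid, and these values form tight vectors. A fixed linear combination of the values of $R_N$ is $\langle a,X\rangle$, with $a=(I-\Pi)c$, $|c|=O(1)$ and $\|c\|_\infty\to0$. By (iii) and (ii),

$$Ee^{\mathrm i\langle a+u_N,X\rangle}-e^{-|a|^2/2}Ee^{\mathrm i\langle u_N,X\rangle}\to0 .$$

The two expressions in the statement are thus integrals against two tight sequences of complex measures, of total variation at most 1, whose Fourier transforms differ by $o(1)$. Along subsequences they have the same weak limit. The convergence is uniform on $BL_1$ by tightness and the Arzelà-Ascoli theorem. ∎

The Brownian bridge of [8] is the case in which $V_N$ plays no role. Suppose that the $y_j$ are i.i.d. with distribution function $F$, independently of the design. Suppose also that $n/N\to f$, $N^{-1}\sum_j\pi_j^{-1}\to A$ and $\Lambda=o(N/\log^2N)$, and take $k_N=o(N)$.

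For a fixed vector $z$, symmetrization and Doob's inequality bound the model expectation of $\sup_y\langle c(y),z\rangle^2$ by $C|z|^2/N$. By (6), $E|\Pi X|^2\le C(k_N+\Lambda)$, and $E|\Pi\zeta|^2\le k_N$. Both projected processes therefore vanish uniformly, and $W_N^H$ behaves as $\langle c(\cdot),\zeta\rangle$. By the law of large numbers and (7), its conditional law converges to that of $\sqrt{f(A-1)}\,B(F(\cdot))$, with $B$ a Brownian bridge. Here the convergence is in probability, rather than almost sure.

## 5 Inference for arbitrary populations

The component in $V_N$ need not be normal, so the usual estimator need not be either. We now show that a change of weights removes it. Define

$$\bar q_j=\max(q_j,\pi_j/2),\qquad w_j=D_j/\bar q_j,\qquad w_j^*=w_j\Bigl\{1-\frac{1-\pi_j}d\sum_l(w_l-1)\pi_l\Bigr\},$$

$$\hat F^*(y)=\sum_jw_j^*1_{\{y_j\le y\}}\Big/\sum_jw_j^*,\qquad W_N^*=\sqrt n(\hat F^*-F_N),$$

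with any convention if the denominator vanishes. The weights do not involve the study variable. They do require the sequential probabilities $q_j$, which list-sequential algorithms supply but which may be costly for other designs.

Let $G_N^H$ be the centred Gaussian process with Hájek's covariance

$$K_N(y,y')=\langle c(y),c(y')\rangle-\langle c(y),\sigma\rangle\langle c(y'),\sigma\rangle/d .$$

**Proposition 3.** *Assume B2 and $\Lambda=o(\sqrt n)$. For fixed size designs the latter condition is equivalent to $\Delta=o(\sqrt n)$. For every sequence of populations,*

$$\sup_{h\in BL_1}|Eh(W_N^*)-Eh(G_N^H)|\to0 .$$

*Moreover, $K_N$ has an estimator with uniform error $O_P(n^{-1/2})$ that uses only the $\pi_j$, the $w_j$ and the sampled values.*

*Proof.* The equivalence is in Lemma 1. Put $\theta_j=\min\{|q_j-\pi_j|/\pi_j,1\}$. The inequality $kl(q,p)\ge(q-p)^2/\{2\max(q,p)\}$ gives $kl(q_j,\pi_j)\ge\pi_j\theta_j^2/4$. By (2) and B2,

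$$\sum_jE\theta_j^2\le C\Lambda N/n. \tag{8}$$

Write $w_j-1=\mu_j+b_j$, with $\mu_j=(D_j-q_j)/\bar q_j$ and $b_j=q_j/\bar q_j-1$. Since $|b_j|\le1_{\{q_j<\pi_j/2\}}\le4\theta_j^2$,

$$\frac{\sqrt n}N\sum_jE|b_j|\le\frac{C\Lambda}{\sqrt n}\to0. \tag{9}$$

The $\mu_j$ are martingale differences bounded by $2/\pi_j$. Their conditional variances are $\nu_j=q_j(1-q_j)/\bar q_j^2\le2/\pi_j$. Treating $\theta_j\le1/2$ and $\theta_j>1/2$ separately gives $|\nu_j-(1/\pi_j-1)|\le4\theta_j/\pi_j$. Hence, by (8) and the Cauchy-Schwarz inequality,

$$\frac n{N^2}\sum_jE|\nu_j-(1/\pi_j-1)|\le C\sqrt{\Lambda/n}\to0. \tag{10}$$

For uniformly bounded vectors $\varphi,\psi$, define

$$Z(\varphi)=\frac{\sqrt n}N\sum_j(w_j-1)\varphi_j,\qquad\mathcal K(\varphi,\psi)=\frac n{N^2}\sum_j\Bigl(\frac1{\pi_j}-1\Bigr)\varphi_j\psi_j .$$

The martingale part of $Z(\varphi)$ has increments $O(n^{-1/2})$. By (9), (10) and the martingale central limit theorem [16, Corollary 3.1], applied along subsequences,

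$$Ee^{\mathrm iZ(\varphi)}-e^{-\mathcal K(\varphi,\varphi)/2}\to0. \tag{11}$$

Let $I^r_j=1_{\{\mathrm{rank}(j)\le rN\}}$, and let $0\le\psi_j\le C$. We claim that $r\mapsto Z(\psi I^r)$, with the product taken coordinatewise, is asymptotically equicontinuous on $[0,1]$.

Over a fraction $\lambda$ of the units, its martingale part has conditional variance at most $C\lambda$. Rosenthal's inequality [16, Theorem 2.12] bounds the fourth moment by $C(\lambda^2+\lambda/n)$. For $r,r'$ on the grid of mesh $1/\lceil n\rceil$, this is at most $C(r-r')^2$. Kolmogorov's criterion and (9) give equicontinuity on the grid. Since $w_j\ge0$, the process can decrease by at most $Cn^{-1/2}$ within a grid cell. This proves the claim.

Now put $\rho_j=N\pi_j/n$ and $\gamma(\varphi)=\mathcal K(\varphi,\rho)/\mathcal K(\rho,\rho)$. By B2, $\rho$ is bounded and $\mathcal K(\rho,\rho)=d/n\ge\delta$. Direct substitution gives

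$$\frac{\sqrt n}N\sum_j(w_j^*-1)\varphi_j=Z(\varphi-\gamma(\varphi)\rho)-\frac{\sqrt n}d\,Z(\rho)\,Z((1-\pi)\varphi). \tag{12}$$

With $\varphi\equiv1$ this yields $\sum_jw_j^*/N\to1$ in probability.

With $\varphi=I^r-\lfloor rN\rfloor/N$, the last term in (12) is $O_P(n^{-1/2})$ uniformly in $r$, by the claim. The first term on the right is asymptotically equicontinuous in $r$. By (11), its finite-dimensional laws are asymptotically Gaussian, with covariance

$$\mathcal K(\varphi,\varphi')-\mathcal K(\varphi,\rho)\mathcal K(\varphi',\rho)/\mathcal K(\rho,\rho).$$

At $r=F_N(y)$ this covariance is $K_N$, and the left side of (12) is $(\sum_jw_j^*/N)\,W_N^*(y)$. The Gaussian processes are equicontinuous because the bound (7) on $|c^m-c^l|$ also holds under B2. The conclusion follows as in Proposition 2.

Finally, $K_N(y,y')$ is a polynomial, with bounded known coefficients, in the means $N^{-1}\sum_j\psi_j1_{\{y_j\le z\}}$. Here $z\in\{y,y',y\wedge y'\}$, and $\psi_j$ is one of $1$, $1-\pi_j$, $(1-\pi_j)/\rho_j$. By the claim, inserting $w_j$ in these sums changes them by $O_P(n^{-1/2})$, uniformly in $z$. ∎

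The limits in Propositions 2 and 3 concern bounded functionals. They remain true for any design whose Hellinger distance from a design satisfying the hypotheses tends to zero, the subspaces and weights being computed from the latter. Under B1 or B2 respectively, this includes the designs considered in [8].

## 6 Some examples

**Example 1 (designs with a small gap).** If $P\le LP'$ pointwise, with $P'$ rejective of the same size, then $\Delta\le\log L$. Suppose that rejective samples are drawn until one satisfies a balancing criterion, in the spirit of [14], and that the acceptance probability is $\alpha$. Then $\Delta\le\log(1/\alpha)$. Keeping the best of $m$ rejective samples gives $\Delta\le\log m$.

The criterion may be arbitrary and may involve any number of variables. If the resulting inclusion probabilities satisfy B1, Hájek's formula still holds with relative error $O(\varepsilon)$ on a subspace of codimension $O(\varepsilon^{-2}\log(2m/\varepsilon))$.

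For rejective sampling within $m$ strata, $\Lambda$ is additive over strata, so Lemma 1 gives $\Lambda\le(m/2)\log(C_0n)$.

**Example 2 (the order $\Delta/\varepsilon^2$ is optimal).** Fix $m\ge1$ and $0<\varepsilon<1/2$, and let $N$ be even. With respect to simple random sampling of size $N/2$, let $P$ have density proportional to

$$\prod_{l=1}^m\{1+2\varepsilon(2D_{2l-1}-1)(2D_{2l}-1)\}.$$

By symmetry $\pi_j=1/2$. As $N\to\infty$, the $m$ pairs become independent, each with correlation $2\varepsilon$. Hence

$$\Delta\to m\,kl(1/2+\varepsilon,1/2)<4m\varepsilon^2 .$$

On the span of the vectors $e_{2l-1}+e_{2l}$, the ratio $v(a)/v_H(a)$ tends uniformly to $1+2\varepsilon$. Every subspace of dimension less than $m$ is orthogonal to a nonzero vector of this span. For large $N$, a relative error of at most $\varepsilon$ thus requires $\dim V\ge m>\Delta/(4\varepsilon^2)$.

**Example 3 (the threshold $\sqrt n$ is sharp).** Let $N=2n$, and fix two disjoint sets of $m<n$ units each. Select one of them in full by tossing a fair coin, and add a simple random sample of half of the other $N-2m$ units. Then $\pi_j=1/2$ and

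$$\Delta=\log\binom{2n}n-\log\binom{2n-2m}{n-m}-\log2\le m\log4 .$$

Compare the population $y_j\equiv0$ with the population equal to 1 on the first set and 0 elsewhere. Their values of $F_N(0)$ differ by $m/N$, and with probability $1/2$ they produce the same data. For every estimator $\tilde F$, one of the two populations therefore satisfies

$$P\Bigl(\sqrt n\,|\tilde F(0)-F_N(0)|\ge\frac m{4\sqrt n}\Bigr)\ge\frac14 .$$

For both populations, $K_N(0,0)\le m/(2N)$.

Given $\kappa>0$, take $m=\lfloor\kappa\sqrt n/\log4\rfloor$. Then $\Delta\le\kappa\sqrt n$ and $G_N^H(0)\to0$ in probability, so no estimator satisfies the conclusion of Proposition 3. If instead $m/\sqrt n\to\infty$, no estimator is even $\sqrt n$-consistent uniformly over populations.
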